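\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\da}{\mathtt{DA}}
\newcommand{\pr}{\mathrel{\triangleright}}

\title{Exactly When Pareto Improvements on\\ Deferred Acceptance Preserve School Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega, Ziegler, Arribillaga and Zhao showed that Pareto improvements on Deferred Acceptance (DA) leave the composition of every school unchanged if all schools rank one group of students entirely above the other. We replace this assumption with a necessary and sufficient one. For arbitrary strict priorities, quotas and groups, composition is preserved at every preference profile if and only if no Ergin cycle has its two end students in different groups. The condition can be checked in polynomial time.

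The reason is that every Pareto improvement on DA factors into pairwise swaps along a forest whose edges join the ends of Ergin cycles. Hence, under any strict priorities, at most $2\rho$ seats change group, where $\rho$ is the size of the largest such forest with only cross-group edges. For every $\rho$, some market attains this bound.

\medskip\noindent\textsc{Keywords.} school choice, segregation, Pareto improvements, acyclicity.

\noindent\textsc{JEL classification.} C78, D47.
\end{abstract}

\section{Introduction}

A district that assigns seats by student-proposing Deferred Acceptance (DA) can often help some students without hurting any, provided that it tolerates priority violations. Mechanisms that give every student at least her DA school are called \emph{stable-dominating}. Can they also change the social makeup of schools?

The main theorem of \citet{ozaz} says that they cannot when priorities are \emph{tiered}, meaning that every school ranks every advantaged student above every marginalized one. This assumption is strong. It fails once a single marginalized child outranks an advantaged one, say through a sibling priority or a good exam. We determine exactly which priorities produce the same conclusion, and we bound the change in composition under all others.

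\paragraph{A Motivating Example.} Take two schools $a$ and $b$ with one seat each, an outside option, and two groups $\{y_1,y_2\}$ and $\{z_1,z_2\}$. Table \ref{tab:ex} shows two priority structures. In what follows, a student prefers the outside option to any school that she does not list.

\begin{table}[h!]
\centering
\caption{Composition is always preserved on the left, but not on the right.}
\label{tab:ex}
\medskip
\begin{tabular}{cc@{\hspace{2.5cm}}cc}
\toprule
$a$ & $b$ & $a$ & $b$\\
\midrule
$y_1$ & $y_2$ & $y_1$ & $y_2$\\
$z_1$ & $z_1$ & $z_1$ & $z_1$\\
$y_2$ & $y_1$ & $z_2$ & $y_1$\\
$z_2$ & $z_2$ & $y_2$ & $z_2$\\
\bottomrule
\end{tabular}
\end{table}

The priorities on the left are not tiered, and the schools even disagree on how $z_1$ compares with each of $y_1$ and $y_2$. DA can be inefficient. If $y_1$ lists $b,a$, student $y_2$ lists $a,b$, student $z_1$ lists $a$, and $z_2$ lists nothing, then $y_1$ and $y_2$ each receive the other's favorite school. Yet our main theorem shows that, whatever the preferences, no Pareto improvement passes a seat from one group to the other.

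On the right, two neighbors in the priority of $a$ have changed places. Let $z_1$ list $b,a$, let $y_2$ list $a,b$, let $z_2$ list $a$, and let $y_1$ list nothing. DA sends $z_1$ to $a$ and $y_2$ to $b$. The only Pareto improvement exchanges them, which alters the composition of both schools.

Both structures contain a cycle in the sense of \citet{ergin}: one school ranks $i$ above $j$ above $k$, and another ranks $k$ above $i$. We call the two ends $\{i,k\}$ a \emph{swap pair}; with larger quotas the definition also requires seats to be scarce. On the left, the only swap pair is $\{y_1,y_2\}$. On the right, the swap pair $\{z_1,y_2\}$ is \emph{mixed}: it joins two groups.

\paragraph{The Exact Scope of Preservation.} Mixed swap pairs are the only obstacle to preservation, even though a Pareto improvement may involve long cycles in which no two students would agree to trade directly. Theorem \ref{thm:forest} shows that every Pareto improvement on DA is the net result of exchanging the seats of swap pairs, and that these pairs can be chosen to form a forest, with each pair used once.

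Theorem \ref{thm:main} draws the consequences for any strict priorities, any quotas and any number of groups. Composition is preserved at all preference profiles if and only if no swap pair is mixed. If one is, there is a single profile at which \emph{every} efficient stable-dominating mechanism changes composition. In all cases at most $2\rho$ seats change group, where $\rho$ is the size of the largest forest of mixed swap pairs, and no smaller function of $\rho$ is a valid bound.

We then treat numerical attributes and stable baselines other than DA. For two groups, we give a second tight bound that allows both exceptions to the tiers and students who are made worse off, and we show that the exact worst-case change is NP-hard to approximate.

\section{Related Literature}

\paragraph{Stable-Dominating Mechanisms.} The best-known way to improve on DA is the efficiency-adjusted mechanism of \citet{kesten}. It traces inefficiency to \emph{interrupters}, who cause rejections at schools that they do not end up attending. The middle student of an Ergin cycle plays this role below. \citet{am} study rules that dominate some stable matching. \citet{ee} introduce stable improvement cycles, on which Lemma \ref{lem:outside} rests.

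\paragraph{Segregation.} The closest result is Theorem 1 of \citet{ozaz}, which assumes two tiers. The authors remark that it extends to several tiers, and their January 2026 version is also set in tiered priority structures. Their argument is that no advantaged student envies a marginalized one under DA. Without tiers, envy can run in both directions, and a different argument is needed. \citet{cs} study a complementary problem: optimizing diversity over the stable matchings of a given preference profile.

\paragraph{Acyclic Priorities.} \citet{ergin} proves that DA is efficient at all profiles exactly when priorities have no cycle; \citet{narita} corrects the proof. That argument extracts \emph{one} short cycle from a long one. This does not settle our question, because the ends of the short cycle may lie in the same group. We borrow from Ergin the definition of a cycle, the rejection chain in Proposition \ref{prop:real}, and the idea behind Step 1 of Proposition \ref{prop:ring}. Our weak swap pairs correspond to the weak X-cycles of \citet{hk}, which they relate to uniqueness of the stable matching. \citet{ccp} give a joint condition on preferences and priorities under which DA is efficient.

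\paragraph{Our Contribution.} We show that a long trading cycle is generated by a whole spanning tree of Ergin cycles. The resulting characterization contains the theorem of \citet{ozaz} and Ergin's efficiency theorem as special cases. The accompanying bound applies when the assumptions of both fail.

\section{Model}

We use the school choice model of \citet{as}. There is a set $I$ of $m$ students and a set $S$ of $n$ schools. School $s$ has a quota $q_s\ge1$ and a strict priority $\pr_s$ over $I$, and $\sum_s q_s\ge m$. These data form the \emph{priority structure}. An outside option, if there is one, is a \emph{null school} in $S$ with quota $m$ and an arbitrary priority. For $A\subseteq I$, we write $A\pr_s i$ if every member of $A$ has higher priority than $i$ at $s$.

A \emph{profile} $P$ gives each student a strict preference over $S$. All such profiles are allowed. When we specify only part of a preference or priority, the rest is arbitrary.

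A \emph{matching} is a map $\mu:I\to S$ that respects quotas. We write $\mu_i$ for the school of $i$ and $\mu^{-1}_s$ for the set of students at $s$. Student $i$ \emph{desires} $s$ if she prefers it to $\mu_i$. The matching is \emph{stable} if, whenever $i$ desires $s$, school $s$ is full and $\mu^{-1}_s\pr_s i$. A matching $\nu$ \emph{weakly dominates} $\mu$ if no student prefers $\mu_i$ to $\nu_i$. If also $\nu\ne\mu$, it is a \emph{Pareto improvement} on $\mu$. A matching with no Pareto improvement is \emph{efficient}.

In each round of DA, every student who is not currently held applies to her favorite school among those that have not rejected her. Each school holds its highest-priority applicants so far, up to its quota, and rejects the others. The final matching is $\da(P)$. A matching is \emph{stable-dominating} at $P$ if it weakly dominates $\da(P)$. A \emph{mechanism} maps profiles to matchings, and it is stable-dominating, or efficient, if its outcome always is.

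Students are partitioned into any number of \emph{groups}. The \emph{composition} of $\mu$ is the array of numbers $|\mu_s^{-1}\cap G|$, over schools $s$ and groups $G$. We measure its change by
\[
\Delta(\mu,\nu)=\frac12\sum_{s}\sum_{G}\Bigl|\,|\nu^{-1}_s\cap G|-|\mu^{-1}_s\cap G|\,\Bigr|.
\]
If each school has the same enrollment in $\mu$ and $\nu$, this is the net number of seats that change group. Note that $\Delta$ satisfies the triangle inequality.

\subsection{Preliminary, Known Results}

We use three known facts, and prove the last two in the form that we need.

\begin{lemma}[\citealp{gs}]\label{lem:gs}
$\da(P)$ is stable and weakly dominates every stable matching.
\end{lemma}

A \emph{trading cycle} of $\mu$ is a list of students $x_0,\dots,x_r$, with $r\ge1$, who attend \emph{distinct} schools and such that each $x_t$ desires the school of $x_{t-1}$. Here and below $x_{-1}=x_r$. Carrying out the cycle moves each $x_t$ to that school.

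\begin{lemma}[see \citealp{am,ozaz}]\label{lem:cycles}
If $\nu$ weakly dominates a stable matching $\mu$, then every school has the same enrollment in both, and $\nu$ is obtained by carrying out trading cycles of $\mu$ that have no student in common.
\end{lemma}

\begin{proof}
A school that receives a new student is desired in $\mu$, so it is full in $\mu$. Thus no enrollment rises. Enrollments sum to $m$, so none falls. Draw an arc from $\mu_i$ to $\nu_i$ for each student who moves. Every school has equal indegree and outdegree, so the arcs split into simple directed cycles. Each of them is a trading cycle.
\end{proof}

\begin{lemma}[after \citealp{ergin,ee}]\label{lem:outside}
Let $T$ be the set of schools in a trading cycle of $\da(P)$. Some student $j$ assigned outside $T$ desires a school $a\in T$ and has higher priority at $a$ than the student whom the cycle moves to $a$.
\end{lemma}

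\begin{proof}
Let $\mu=\da(P)$. For $s\in T$, let $j(s)$ be the highest-priority student at $s$ among those who desire $s$. Suppose that every $j(s)$ is assigned within $T$. Then the map $s\mapsto\mu_{j(s)}$ on $T$ has a cycle. Moving $j(s)$ to $s$ for each $s$ on that cycle gives a Pareto improvement $\mu'$ with the same enrollments.

A student who desires a school in $\mu'$ also desired it in $\mu$. That school is therefore full, and she ranks below its old occupants and below its newcomer, if any. So $\mu'$ is stable, contrary to Lemma \ref{lem:gs}.

Hence some $j=j(a)$ is assigned outside $T$. She is not in the trading cycle, so she outranks the student whom it moves to $a$.
\end{proof}

\section{Results}

\subsection{Swap Pairs and Trading Cycles}

Two students form a \emph{swap pair} if they can be labeled $i$ and $k$ so that
\begin{equation}\label{eq:swap}
N_a\cup\{i\}\pr_a j\pr_a k
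\qquad\text{and}\qquad
N_b\cup\{k\}\pr_b i
\end{equation}
for some third student $j$, some distinct schools $a,b$, and some disjoint sets $N_a,N_b\subseteq I\setminus\{i,j,k\}$ of sizes $q_a-1$ and $q_b-1$. This is Ergin's cycle together with his scarcity condition. The \emph{swap graph} $H$ has the students as vertices and the swap pairs as edges. It does not depend on preferences.

Two students $i,k$ form a \emph{weak swap pair} if $N_a\cup\{i\}\pr_a k$ and $N_b\cup\{k\}\pr_b i$ for some distinct $a,b$ and disjoint $N_a,N_b\subseteq I\setminus\{i,k\}$ of sizes $q_a-1$ and $q_b-1$. These pairs form a graph $H^+\supseteq H$. A null school is too large to serve as $a$ or $b$ in either definition.

Both graphs can be computed in polynomial time. For $H$, fix $i\pr_a j\pr_a k\pr_b i$. Among the remaining students, let $A$ be those above $j$ at $a$ and $B$ those above $i$ at $b$. The sets $N_a,N_b$ exist exactly when $|A|\ge q_a-1$, $|B|\ge q_b-1$ and $|A\cup B|\ge q_a+q_b-2$. The test for $H^+$ is analogous.

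We first check that every swap pair does trade at some profile.

\begin{proposition}\label{prop:real}
For every swap pair, there is a profile at which exchanging the seats of its two students is the unique Pareto improvement on DA.
\end{proposition}

\begin{proof}
Take the objects in \eqref{eq:swap}, and let $R=I\setminus(N_a\cup N_b\cup\{i,k\})$. Preferences are as follows.
\begin{itemize}[nosep]
\item Students in $N_a$ rank $a$ first, and students in $N_b$ rank $b$ first.
\item The preference of $i$ begins with $b,a$, and that of $k$ begins with $a,b$.
\item Student $j$ ranks $a$ first and $b$ last. The other students in $R$ put $a$ and $b$ in the last two positions. All students in $R$ order $S\setminus\{a,b\}$ in the same way.
\end{itemize}
In DA, $a$ rejects $k$, then $b$ rejects $i$, and then $a$ rejects $j$. The other schools have at least $m-q_a-q_b=|R|$ seats in total. As long as only students in $R$ apply to them, no student is rejected by all of them. So $a$ and $b$ receive no other applications, and they end with $N_a\cup\{i\}$ and $N_b\cup\{k\}$.

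Among the students at $a$ and $b$, only $i$ and $k$ desire a school, and each desires only the other's. Their exchange is thus the only trading cycle through $a$ or $b$. No trading cycle avoids both, because the students in $R$ agree on the other schools. Lemma \ref{lem:cycles} completes the proof.
\end{proof}

The main work is in the other direction. Suppose that $u$ can displace $v$ from one school and $v$ can displace $w$ from another. The next result says that $v$ can be bypassed unless she forms a swap pair with \emph{both} $u$ and $w$.

\begin{proposition}\label{prop:short}
Let $u,v,w$ be distinct students and $b,c$ distinct schools. Let $N_b,N_c\subseteq I\setminus\{u,v,w\}$ be disjoint sets of sizes $q_b-1$ and $q_c-1$ such that
\[
N_b\cup\{u\}\pr_b v\qquad\text{and}\qquad N_c\cup\{v\}\pr_c w .
\]
\begin{enumerate}[label=(\roman*),nosep]
\item If $\{v,w\}$ is not a swap pair, then $N_b\cup\{u\}\pr_b w$.
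\item If $\{u,v\}$ is not a swap pair, then $N_c\cup\{u\}\pr_c w$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $j$ be the member of $N_b\cup\{u\}$ with the lowest priority at $b$, and let $N'=(N_b\cup\{u\})\setminus\{j\}$. If the conclusion fails, then $w\pr_b j$. Hence
\[
N'\cup\{w\}\pr_b j\pr_b v\qquad\text{and}\qquad N_c\cup\{v\}\pr_c w .
\]
The sets $N'$ and $N_c$ are disjoint, have the required sizes, and avoid $w,j,v$. So $\{v,w\}$ is a swap pair.

(ii) We know that $N_c\pr_c w$. If the conclusion fails, then $w\pr_c u$. Hence
\[
N_c\cup\{v\}\pr_c w\pr_c u\qquad\text{and}\qquad N_b\cup\{u\}\pr_b v ,
\]
so $\{u,v\}$ is a swap pair, with $w$ as the third student.
\end{proof}

Bypassing a student need not respect anyone's preferences. We therefore argue by induction on an object that involves only priorities. A \emph{ring} consists of distinct students $x_0,\dots,x_r$ with $r\ge1$, distinct schools $b_0,\dots,b_r$, and pairwise disjoint sets $N_0,\dots,N_r\subseteq I\setminus\{x_0,\dots,x_r\}$ such that
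\begin{equation}\label{eq:ring}
|N_t|=q_{b_t}-1\quad\text{and}\quad N_t\cup\{x_{t-1}\}\pr_{b_t}x_t\qquad(t=0,\dots,r).
\end{equation}
It is \emph{interrupted} if some student $j$, who is none of the $x_t$ and lies in no $N_t$, satisfies
\begin{equation}\label{eq:int}
N_0\cup\{x_r\}\pr_{b_0}j\pr_{b_0}x_0 .
\end{equation}
The \emph{permutation of the ring} maps each $x_t$ to $x_{t-1}$ and fixes all other students. We write $(i\;k)$ for the transposition of $i$ and $k$. A permutation \emph{factors along} a graph if it is the product, in some order, of the transpositions given by the edges, each used exactly once. The link between cyclic permutations and trees of transpositions goes back to \citet{denes}. What we need is a tree inside the swap graph.

\begin{proposition}\label{prop:ring}
The permutation $\pi$ of a ring factors along a tree in $H^+$ with vertex set $\{x_0,\dots,x_r\}$. If the ring is interrupted, the tree can be chosen in $H$.
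\end{proposition}

\begin{proof}
We prove both claims by induction on $r$. Let $\Gamma=H^+$ for the first claim and $\Gamma=H$ for the second. Call the pairs $\{x_{t-1},x_t\}$ with $1\le t\le r$ the \emph{links}.

\emph{Step 1: some link lies in $\Gamma$.} For the second claim, let $t$ be the least index with $x_t\pr_{b_0}j$. By \eqref{eq:int}, it exists and $t\ge1$. Then
\[
N_0\cup\{x_t\}\pr_{b_0}j\pr_{b_0}x_{t-1}.
\]
Together with \eqref{eq:ring} at $b_t$, this makes $\{x_{t-1},x_t\}$ a swap pair.

For the first claim, let $t$ be the least index with $x_t\pr_{b_0}x_0$. It exists because $x_r\pr_{b_0}x_0$, and $t\ge1$. Student $x_{t-1}$ is either $x_0$ or below $x_0$ at $b_0$, so $N_0\cup\{x_t\}\pr_{b_0}x_{t-1}$. Together with \eqref{eq:ring} at $b_t$, this makes $\{x_{t-1},x_t\}$ a weak swap pair.

\emph{Step 2: the case in which all links lie in $\Gamma$.} The links form a path, and
\[
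\pi=(x_{r-1}\;x_r)\circ\cdots\circ(x_1\;x_2)\circ(x_0\;x_1).
\]
By Step 1, this covers the base case $r=1$.

\emph{Step 3: the remaining case.} Some links lie in $\Gamma$ and some do not. So there is $t$ with $1\le t\le r-1$ such that, writing $(u,v,w)=(x_{t-1},x_t,x_{t+1})$, exactly one of $\{u,v\}$ and $\{v,w\}$ lies in $\Gamma$. The other is not a swap pair, since $H\subseteq\Gamma$. By Proposition \ref{prop:short}, there is $\ell\in\{t,t+1\}$ with
\[
N_\ell\cup\{u\}\pr_{b_\ell}w .
\]
Delete $v$, and of the two schools $b_t,b_{t+1}$ keep only $b_\ell$, with its set $N_\ell$. The result is a shorter ring. It has the same $x_0$, $x_r$, $b_0$ and $N_0$ and uses no new student, so it is interrupted if the original ring was.

By induction, its permutation $\pi'$ factors along a tree in $\Gamma$ with vertex set $\{x_0,\dots,x_r\}\setminus\{v\}$. We have $\pi'(w)=u$ and $\pi'(v)=v$, and $\pi'$ agrees with $\pi$ elsewhere. Therefore
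\[
\pi=(u\;v)\circ\pi'=\pi'\circ(v\;w).
\]
Choose the expression whose transposition is an edge of $\Gamma$. That edge attaches $v$ to the tree as a leaf, and $\pi$ factors along the enlarged tree.
\end{proof}

Applying this result to each trading cycle gives the decomposition on which our main theorem rests.

\begin{theorem}[Decomposition into Swaps]\label{thm:forest}
Fix any priority structure and profile $P$, and let $\nu$ weakly dominate $\mu=\da(P)$. There is a forest $F$ in $H$, whose vertices are the students with $\nu_i\neq\mu_i$, with the following property. Starting from $\mu$ and exchanging seats along each edge of $F$ once, in a suitable order, produces $\nu$.

The same holds for an arbitrary stable matching $\mu$, with $H^+$ in place of $H$.
\end{theorem}

\begin{proof}
Let $\mu$ be stable, and split the change from $\mu$ to $\nu$ into trading cycles by Lemma \ref{lem:cycles}. Given one of them, $x_0,\dots,x_r$, put $b_t=\mu_{x_{t-1}}$ and $N_t=\mu^{-1}_{b_t}\setminus\{x_{t-1}\}$. The schools $b_t$ are distinct and $x_t$ desires $b_t$, so by stability this is a ring.

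If $\mu=\da(P)$, take $j$ and $a$ from Lemma \ref{lem:outside}, and rotate the indices so that $a=b_0$. Student $j$ attends none of the $b_t$. She outranks $x_0$ at $b_0$, and by stability she is below all occupants of $b_0$. So the ring is interrupted.

Proposition \ref{prop:ring} gives one tree for each cycle. The trees have disjoint vertex sets, so their union is a forest $F$. The product $\pi$ of the permutations of the rings satisfies $\nu=\mu\circ\pi$ and factors along $F$, say $\pi=\tau_1\circ\cdots\circ\tau_f$. For any matching $\lambda$, the matching $\lambda\circ(i\;k)$ is $\lambda$ with the seats of $i$ and $k$ exchanged. Performing $\tau_1,\dots,\tau_f$ in turn therefore takes $\mu$ to $\nu$.
\end{proof}

The swaps are an accounting device: an individual swap may hurt a participant. By Proposition \ref{prop:real}, the first statement of the theorem becomes false if any edge is removed from $H$.

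\subsection{Groups and Segregation}

A pair of students is \emph{mixed} if they belong to different groups. Let $\rho$ be the largest number of edges in a forest made of mixed swap pairs. It equals $m$ minus the number of connected components of the graph of mixed swap pairs on $I$, so it can be computed in polynomial time.

\begin{theorem}[The Exact Scope of Preservation]\label{thm:main}
Fix any priority structure and any partition of the students into groups.
\begin{enumerate}[label=(\alph*)]
\item At every profile $P$, every stable-dominating matching $\nu$ satisfies
\[
\Delta(\da(P),\nu)\le 2\rho .
\]
\item The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item No swap pair is mixed.
\item Every stable-dominating mechanism has the composition of DA at every profile.
\item Some efficient stable-dominating mechanism has the composition of DA at every profile.
\end{enumerate}
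\end{enumerate}
Moreover, for every value $\rho\ge1$ there is a priority structure with two groups and that value of $\rho$, and a profile, at which every efficient stable-dominating mechanism attains the bound in (a).
\end{theorem}

\begin{proof}
(a) Take the sequence of swaps from Theorem \ref{thm:forest}. A swap within a group leaves composition unchanged. The matchings before and after a mixed swap are at distance at most $2$ under $\Delta$. The mixed edges of $F$ form a forest, so there are at most $\rho$ of them. The triangle inequality gives the bound.

(b) Under (i) we have $\rho=0$, so (ii) follows from (a). By finiteness, an efficient stable-dominating matching exists at every profile, so (ii) implies (iii). If (i) fails, apply Proposition \ref{prop:real} to a mixed swap pair. At the resulting profile, every efficient stable-dominating mechanism exchanges exactly these two students, which changes the composition of two schools. So (iii) fails.

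For tightness, let $r=2\rho-1$. Take students $x_0,\dots,x_r$ and $j$, schools $b_0,\dots,b_r$ with one seat each, and a null school. The priorities are
\[
b_0:\ x_r,\,j,\,x_0,\dots,x_{r-1},
\qquad\qquad
\text{all other schools}:\ j,\,x_0,\dots,x_r .
\]
One group consists of the $x_t$ with $t$ even, and the other of the remaining students. Schools disagree only on pairs containing $x_r$, and $x_r\pr_{b_0}j\pr_{b_0}x_t\pr_{b_1}x_r$ for all $t<r$. So the mixed swap pairs are the $\rho$ pairs $\{x_t,x_r\}$ with $t$ even, and they form a star.

Let $x_t$ rank $b_t$ first and $b_{t+1}$ second, where $b_{r+1}=b_0$. Let $j$ rank $b_0$ first and the null school second. In DA, $j$ displaces $x_0$, each $x_t$ with $t<r$ displaces $x_{t+1}$, and $x_r$ displaces $j$. Every student ends at her second choice. The only trading cycle moves every $x_t$ to $b_t$, and it changes the group of the occupant at all $2\rho$ schools $b_t$.
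\end{proof}

The two students in a swap pair are ranked in opposite ways by two schools. Under tiered priorities no such pair is mixed, so we recover Theorem 1 of \citet{ozaz} for any number of tiers. When every student is her own group, (ii) says that DA is always efficient, and we recover the efficiency theorem of \citet{ergin}. In general, a partition is always preserved exactly when each group is a union of connected components of $H$.

Preservation thus does not require any group to be disadvantaged. It suffices that schools \emph{agree} on each comparison across groups, however the groups are interleaved. The theorem also says how much disagreement is allowed. If all schools other than the null school have one seat, (i) reads as follows: whenever two of these schools disagree on a mixed pair, its students are adjacent in the priority of each of these schools. This is the situation on the left of Table \ref{tab:ex}.

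Small disagreements can nevertheless have large effects. In the tightness example, one school promotes one student in an otherwise common ranking, and every seat at $b_0,\dots,b_r$ changes group. In particular, no function of the number of \emph{disjoint} mixed swap pairs bounds $\Delta$.

\subsection{Further Bounds}

\paragraph{Numerical Attributes.} Sorting by income or achievement does not come with natural groups. Give each student a number $\theta_i$, and let
\[
D_\theta(\mu,\nu)=\sum_s\Bigl|\sum_{i\in\nu^{-1}_s}\theta_i-\sum_{i\in\mu^{-1}_s}\theta_i\Bigr|.
\]
Relative to the size of the improvement, the worst case has an exact formula.

\begin{proposition}
Fix a priority structure with at least one swap pair. Then
\[
\max_{P,\nu}\ \frac{D_\theta(\da(P),\nu)}{K-1}\;=\;2\max_{\{i,k\}\in H}|\theta_i-\theta_k|,
\]
where $P$ ranges over profiles, $\nu$ ranges over Pareto improvements on $\da(P)$, and $K\ge2$ is the number of students who are better off in $\nu$.
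\end{proposition}

\begin{proof}
The matchings before and after a swap of $i$ and $k$ are at distance at most $2|\theta_i-\theta_k|$ under $D_\theta$, with equality if $i$ and $k$ attend different schools. The forest in Theorem \ref{thm:forest} has at most $K-1$ edges, so the triangle inequality gives the upper bound. Proposition \ref{prop:real}, applied to a maximizing pair, attains it with $K=2$.
\end{proof}

\paragraph{Other Stable Baselines.} \citet{am} allow a matching to dominate any stable matching, not necessarily DA. This larger class also has an exact condition. Define $\rho^+$ as we defined $\rho$, using weak swap pairs.

\begin{proposition}
Fix any priority structure and groups. If $\nu$ weakly dominates a stable matching $\mu$, then $\Delta(\mu,\nu)\le2\rho^+$. Moreover, $\rho^+=0$ if and only if, at every profile, all matchings that weakly dominate some stable matching have the same composition.
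\end{proposition}

\begin{proof}
The bound follows from the second statement of Theorem \ref{thm:forest}, as in the proof of Theorem \ref{thm:main}(a). Suppose that $\rho^+=0$ and that $\nu$ weakly dominates a stable $\mu$. By Lemma \ref{lem:gs}, so does $\da(P)$. Hence $\nu$, $\mu$ and $\da(P)$ have the same composition.

Conversely, let $\{i,k\}$ be a mixed weak swap pair, with $a,b,N_a,N_b$ as in the definition. Use the profile of Proposition \ref{prop:real}, except that all students in $R$ now put $a$ and $b$ in the last two positions. DA assigns $N_a\cup\{k\}$ to $a$ and $N_b\cup\{i\}$ to $b$. Exchange $i$ and $k$. Then only $k$ desires $a$ and only $i$ desires $b$, and each is below all occupants of the school that she desires. Nothing changes at the other schools. The new matching is therefore stable, and its composition differs from that of DA.
\end{proof}

\paragraph{Nearly Tiered Priorities.} Consider two groups, advantaged students $Y$ and marginalized students $Z$. One exception to the tiers can make $\rho$ large, so a second bound is useful. Let $\kappa$ be the least value of
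\[
|X|+\sum_{s\in T}q_s
\]
over sets $X\subseteq I$ and $T\subseteq S$ such that every school outside $T$ ranks all of $Y\setminus X$ above all of $Z\setminus X$. Thus $\kappa$ counts exceptional students and seats at exceptional schools. We also drop the requirement that nobody be harmed.

\begin{proposition}\label{prop:near}
With two groups $Y$ and $Z$, let $\mu$ be stable and let $\nu$ be any matching. If $h$ students in $Y$ are worse off in $\nu$ than in $\mu$, then
\[
\sum_s\Bigl|\,|\nu_s^{-1}\cap Y|-|\mu_s^{-1}\cap Y|\,\Bigr|\le2(\kappa+h).
\]
In particular, $\Delta(\mu,\nu)\le2\kappa$ if $\nu$ weakly dominates $\mu$. For all values of $\kappa$ and $h$, the displayed bound is attained in some market with $\mu=\da(P)$.
\end{proposition}

\begin{proof}
Let $X$ and $T$ attain $\kappa$. Put $g_s=|\nu_s^{-1}\cap Y|-|\mu_s^{-1}\cap Y|$. Let $h_s$ count the students in $\nu_s^{-1}\cap Y$ who are worse off, and let $e_s=\max\{g_s-h_s,0\}$.

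Suppose that $e_s>0$. At least $g_s$ students of $Y$ enter $s$, so at least $e_s$ of them desire $s$ in $\mu$. Then $s$ is full in $\mu$, and $|\mu_s^{-1}\cap Z|=q_s-|\mu_s^{-1}\cap Y|\ge g_s$. Pair $e_s$ entrants from $Y$ who desire $s$ with distinct students of $\mu_s^{-1}\cap Z$. By stability, the member of $Z$ in each pair has the higher priority at $s$. If $s\notin T$, each pair therefore meets $X$.

Pairs formed at different schools are disjoint, so $\sum_{s\notin T}e_s\le|X|$. Also $e_s\le q_s$ for $s\in T$. Hence $\sum_s\max\{g_s,0\}\le\kappa+h$. Since $\sum_sg_s=0$, the displayed bound follows. If $\nu$ weakly dominates $\mu$, then $h=0$, and $\Delta(\mu,\nu)=\sum_s|g_s|$ by Lemma \ref{lem:cycles}.

For tightness, take a null school and a student $j\in Y$. For $t=1,\dots,\kappa+h$, add students $y_t\in Y$ and $z_t\in Z$ and one-seat schools $a_t,b_t$. For $t\le\kappa$, school $a_t$ ranks $z_t$, then $j$, then the rest of $Y$, then the rest of $Z$. All other schools rank $Y$ above $Z$.

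For $t\le\kappa$, the preference of $y_t$ begins with $a_t,b_t$ and that of $z_t$ with $b_t,a_t$. For $t>\kappa$, student $y_t$ ranks $b_t$ first and $z_t$ ranks $a_t$ first. Student $j$ ranks $a_1,\dots,a_\kappa$ and then the null school. When $j$ applies to $a_t$ she displaces $y_t$, who displaces $z_t$, who displaces $j$. So DA places every $z_t$ at $a_t$ and every $y_t$ at $b_t$.

Exchanging every $y_t$ with $z_t$ harms $h$ students of $Y$ and gives $\sum_s|g_s|=2(\kappa+h)$. The set $X=\{z_1,\dots,z_\kappa\}$ shows that the parameter of this structure is at most $\kappa$, and the bound just proved shows that it is at least $\kappa$.
\end{proof}

The theorem of \citet{ozaz} is the case $\kappa=0$ with $\nu$ weakly dominating DA. Proposition \ref{prop:near} shows that the possible change in advantaged enrollments grows only linearly as either assumption is relaxed.

\paragraph{The Exact Worst Case.} Given a priority structure and groups, let $\Delta^*$ be the largest value of $\Delta(\da(P),\nu)$ over profiles $P$ and stable-dominating matchings $\nu$. Our bounds are tight in their parameters, but they need not equal $\Delta^*$ in every structure. Theorem \ref{thm:main} decides in polynomial time whether $\Delta^*=0$. Its size is much harder to find.

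\begin{proposition}
For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\Delta^*$ within a factor $n^{1-\varepsilon}$, even with two groups.
\end{proposition}

\begin{proof}
\citet{zuck} proves that, for every $\delta>0$, it is NP-hard to approximate the clique number of a $p$-vertex graph within a factor $p^{1-\delta}$. By complementation, the same holds for the independence number $\alpha$. It thus suffices to turn a $p$-vertex graph, in polynomial time, into a structure with $n=2p+1$ and $\Delta^*=2\alpha$.

Group $Y$ has a student $y_v$ for each vertex $v$. Group $Z$ has a student $z_v$ for each vertex, a set $B_e$ of $2p+1$ students for each edge $e$, and one more student $j$. Let $C_v=\{z_v\}\cup\bigcup_{e\ni v}B_e$. There is a null school and, for each $v$, a school $a_v$ with $|C_v|$ seats and a school $b_v$ with one seat. School $a_v$ ranks $Y\setminus\{y_v\}$, then $C_v$, then $j$, then $y_v$, then everyone else. All other schools rank $Y$ above $Z$.

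Fix a profile and a stable-dominating $\nu$, and consider a school that has more students of $Y$ in $\nu$ than in DA. By Lemma \ref{lem:cycles} it has a student of $Z$ in DA, and by stability she outranks every entrant. So the school is some $a_v$, its only entrant from $Y$ is $y_v$, and its gain is one.

In DA, this school is filled by students above $y_v$, at most $p$ of whom lie outside $C_v$. It therefore holds all but at most $p$ members of $C_v$, and so a strict majority of $B_e$ for each edge $e\ni v$. Hence the vertices whose schools gain form an independent set. As $\Delta$ is twice the total gain, $\Delta^*\le2\alpha$.

Conversely, let $J$ be an independent set, so that the sets $C_v$ with $v\in J$ are disjoint. For $v\in J$, students in $C_v\setminus\{z_v\}$ rank $a_v$ first, the preference of $y_v$ begins with $a_v,b_v$, and that of $z_v$ begins with $b_v,a_v$. Student $j$ ranks the schools $a_v$ with $v\in J$ and then the null school. Everyone else ranks the null school first.

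When $j$ applies to $a_v$ she displaces $y_v$, who displaces $z_v$, who displaces $j$. So DA places $z_v$ at $a_v$ and $y_v$ at $b_v$ for all $v\in J$. Exchanging these pairs gives a stable-dominating matching with $\Delta=2|J|$. Thus $\Delta^*\ge2\alpha$.
\end{proof}

\section{Conclusion}

Whether Pareto improvements on DA can ever change school composition is decided by examining priorities two schools at a time. They can exactly when the ends of some Ergin cycle lie in different groups, and forests of such pairs limit the size of the change. These statements range over all preference profiles. A mixed swap pair does not imply that composition changes at the preferences actually submitted, or that a change reduces segregation. But a district with no such pair knows, before collecting any applications, that no Pareto improvement on DA will alter the composition of any school.

\end{document}
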